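\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Problem}
\newtheorem{rem}{Remark}

\begin{document}

\title{The k-hop Collaborate Game Model: A Pigeonhole Proof of the Greedy Guarantee under Adaptive Non-Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In the k-hop Collaborate Game model, a company invites users of an online social network one by one, and earns revenue from everyone who joins a game within $k$ hops of a user who accepts. Revenue Maximization under the Size Budget (RMSB) asks for the best adaptive way to spend $b$ invitations. Its objective is not adaptive submodular. Guo and Wu used adaptive primal curvature to prove that, under an extra hypothesis, the adaptive greedy policy is a $(1-e^{-1/\delta})$-approximation for an explicit data-dependent number $\delta$. We give a much simpler proof. The gain from inviting a user always lies between two fixed multiples of her acceptance probability, and at step $t$ one of the $t$ users most likely to accept is still available. These two facts give the larger ratio $1/\delta$ without the extra hypothesis. The proof uses no curvature, no concatenation of policies and no recurrence. It also gives the ratio $1/\delta$ under community budgets.
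\end{abstract}

\begin{IEEEkeywords}
Collaborate Game model, Revenue maximization, Adaptive greedy policy, Non-submodular, Pigeonhole principle
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{O}{nline} social networks allow a company to reach many customers by approaching a few and letting them recruit their friends \cite{domingos,kempe}. Guo and Wu \cite{guo2019} introduced the k-hop Collaborate Game model for promoting group activities in this way. An invited user may start a game, the game spreads for $k$ rounds, and participants closer to the initiator are worth more. The company sees the result of each invitation before it sends the next. Revenue Maximization under the Size Budget (RMSB) limits the total number of invitations, and Revenue Maximization under the Community Budget (RMCB) limits their number in each community.

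The revenue is not adaptive submodular, so the usual $(1-1/e)$ guarantee for the adaptive greedy policy does not apply. The main theorem of Guo and Wu \cite[Theorem 4]{guo2020} gives a ratio $1-e^{-1/\delta}$ for RMSB, where $\delta$ is computed from the network and the revenue vector. Their proof bounds a curvature parameter, runs an optimal policy after each prefix of the greedy policy, and combines the resulting inequalities with geometric weights.

We observe that the two policies never have to be run together. Each can be compared with one number, the sum of the $b$ largest acceptance probabilities. The contributions of this paper are the following.

\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \cite{guo2020}, covering both values of $\delta$ given there.
\item The proof yields the ratio $1/\delta>1-e^{-1/\delta}$, and it does not need the hypothesis on the greedy increments made in \cite{guo2020}.
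\item The same proof yields the ratio $1/\delta$ for RMCB, for which \cite{guo2020} has a guarantee only in the adaptive submodular cases.
\end{enumerate}

\textbf{Organization:} Section 2 discusses earlier work. Sections 3 and 4 recall the problems and the greedy policy. Section 5 contains the proofs, and Section 6 concludes.

\section{Related Work}

Domingos and Richardson \cite{domingos} posed viral marketing as an algorithmic question. Kempe et al. \cite{kempe} treated it as submodular maximization, to which the greedy analysis of Nemhauser et al. \cite{nemhauser} applies. Golovin and Krause \cite{golovin} carried that analysis over to adaptive policies. Guo and Wu \cite{guo2019} showed that the Collaborate Game revenue is adaptive submodular if $k\leq1$ or if all edge probabilities equal $1$, but not in general.

Beyond adaptive submodularity, Smith and Thai \cite[Theorem 2.10]{smith2017} and Yong et al. \cite[Theorem 1]{yong} proved the ratio $1-e^{-1/\delta}$ for adaptive monotone objectives whose marginal benefits grow by a factor of at most $\delta$ as observations accumulate. Fujii and Sakaue \cite{fujii} obtained a more general guarantee through the adaptive submodularity ratio. Guo and Wu \cite{guo2020} follow the curvature method of \cite{smith2017,smith2018}. Inserting their estimate of $\delta$ into the argument of \cite{smith2017} or \cite{yong} already removes their extra hypothesis. This is the simplest earlier route to their theorem that we know, and Remark \ref{rem:compare} compares it with ours.

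The closest earlier idea is due to Sviridenko et al. \cite[Section 8]{svw}. They showed that the non-adaptive greedy algorithm is a $(1-c)$-approximation under a matroid constraint for any monotone function in which the marginal values of each element are within a factor $1-c$ of one another. Our argument is an adaptive counterpart of theirs for this model. Its counting step is the classical reason why greedy selection is optimal for linear weights \cite{edmonds}. The two estimates in our Lemma \ref{lem:gain} are due to Guo and Wu \cite[proof of Lemma 5 and Section 5.3]{guo2020}, who use only their quotient. We prove them again and use them separately. None of the results cited in this section is assumed below.

\section{Problem and Preliminaries}

This section restates the setting of \cite{guo2020}.

\subsection{Model Recapitulation}

The network is an undirected graph $G=(V,E)$. Each user $u$ has an acceptance probability $\theta_u\in[0,1]$, and each edge $e$ has a probability $p_e\in[0,1]$. We write $V=\{1,\dots,n\}$ and number the users so that
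\begin{equation*}
\theta_1\geq\theta_2\geq\dots\geq\theta_n.
\end{equation*}
In \cite{guo2020} these values are sampled uniformly and then given as input. Our bounds hold for every choice of them.

A realization is a map $\phi:V\cup E\to\{0,1\}$. User $u$ accepts an invitation if $\phi(u)=1$, and edge $e$ is live if $\phi(e)=1$. The random realization $\Phi$ has independent coordinates, with $\Pr[\Phi(u)=1]=\theta_u$ and $\Pr[\Phi(e)=1]=p_e$. Let $d$ be the distance in $G$ and $d_\phi$ the distance along live edges, so that $d_\phi\geq d$.

The revenue vector satisfies $R_0\geq R_1\geq\dots\geq R_k>0$. We put $R_j=0$ for all $j>k$, including $j=\infty$.

\begin{defn}[Collaborate Game \cite{guo2019}]
Let $H$ be the set of invited users. Those who accept are the initiators. A user at live distance $j$ from her nearest initiator yields revenue $R_j$. That is, user $v$ yields
\begin{equation}\label{eq:rv}
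r_v(H,\phi)=\max\{R_{d_\phi(u,v)}:u\in H,\ \phi(u)=1\},
\end{equation}
where $\max\emptyset=0$, and the total revenue is $f(H,\phi)=\sum_{v\in V}r_v(H,\phi)$.
\end{defn}

This is the objective in Equations (1)--(3) of \cite{guo2020}, whose sets $D_j$ are the breadth-first layers of the live graph around the initiators.

\subsection{Problem Definition}

A policy $\pi$ invites users one at a time. After inviting $u$ it observes $\Phi(u)$, and if $u$ accepts it also observes the edges tried during the $k$ rounds of her game. The states observed so far form a partial realization $\psi$, from which the policy chooses its next action. We write $dx(\psi)$ for the set of users invited so far, and $\phi\sim\psi$ if $\phi$ agrees with $\psi$. Only partial realizations of positive probability are considered.

Repeating an invitation changes nothing, so we take the invited users to be distinct. A randomized policy is a mixture of deterministic ones, so it suffices to treat deterministic policies. Let $H(\pi,\phi)$ be the set invited by $\pi$ under $\phi$, and let
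\begin{equation*}
f_{avg}(\pi)=\mathbb{E}[f(H(\pi,\Phi),\Phi)].
\end{equation*}

\begin{pro}[RMSB]
Given an integer $1\leq b\leq n$, maximize $f_{avg}(\pi)$ over the policies with $|H(\pi,\phi)|\leq b$ for every $\phi$.
\end{pro}

\begin{pro}[RMCB]
Given a partition of $V$ into communities $C_1,\dots,C_q$ and integers $0\leq b_i\leq|C_i|$, maximize $f_{avg}(\pi)$ over the policies with $|H(\pi,\phi)\cap C_i|\leq b_i$ for every $i$ and $\phi$.
\end{pro}

\section{Algorithm}

We analyze the algorithms of \cite{guo2020} without changing them. They rank the users by the following quantity.

\begin{defn}[Conditional Expected Marginal Benefit \cite{golovin}]
For a partial realization $\psi$ with $H=dx(\psi)$ and a user $u\notin H$,
\begin{equation*}
\Delta(u|\psi)=\mathbb{E}\big[f(H\cup\{u\},\Phi)-f(H,\Phi)\,\big|\,\Phi\sim\psi\big].
\end{equation*}
\end{defn}

Algorithm \ref{alg} is called RMSBSolver under the size budget and RMCBSolver under the community budget. We denote these two policies by $\pi^g_b$ and $\pi^c$. As in the analysis of \cite{guo2020}, the values $\Delta(u|\psi)$ are taken to be exact. Ties may be broken by any rule.

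\begin{algorithm}[!t]
\caption{\textbf{Adaptive greedy policy} \cite{golovin,guo2020}}\label{alg}
\begin{algorithmic}[1]
\STATE $\psi\leftarrow\emptyset$
\WHILE{the budget allows some uninvited user}
\STATE Among these users, invite one maximizing $\Delta(u|\psi)$
\STATE Add her answer and the revealed edge states to $\psi$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For any policy $\pi$, let $u_t$ be the $t$-th invited user and $\psi_{t-1}$ the observation just before she is invited. The revenue starts at $0$ and is the sum of its increments. The policy reaches one of its possible observations $\psi$ exactly when $\Phi\sim\psi$, so the $t$-th increment has conditional mean $\Delta(u_t|\psi_{t-1})$. Hence
\begin{equation}\label{eq:sum}
f_{avg}(\pi)=\mathbb{E}\Big[\sum_t\Delta(u_t|\psi_{t-1})\Big],
\end{equation}
where the sum runs over the invitations that $\pi$ sends.

\section{Theoretical Analysis}

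We state the theorem of Guo and Wu, prove it in a stronger form, and then apply the same argument to community budgets.

\subsection{Related Conclusions}

Define
\begin{equation}\label{eq:delta}
P=\max_{u\in V}\sum_{v\in V}R_{d(u,v)},\qquad
\delta=\frac{P}{R_0-R_1}.
\end{equation}
We assume $R_0>R_1$, since otherwise $\delta$ is infinite and there is nothing to prove. Note that $\delta\geq1$. The number $P$ is the largest revenue of a single game when all edges are live, and $\delta$ is the value in \cite[Lemma 7]{guo2020}.

The other value used by Guo and Wu \cite[Lemma 5]{guo2020} is
\begin{equation*}
\delta'=\frac{R_0+(n-1)R_1}{R_0-R_1}\geq\delta.
\end{equation*}
A guarantee with $\delta$ therefore implies the same guarantee with $\delta'$.

Let $\Delta_l$ be the expected gain of the $l$-th greedy invitation. Theorem 4 of \cite{guo2020} states that if
\begin{equation}\label{eq:hyp}
\Delta_{b+1}\leq\Big(1-\frac1{b\delta}\Big)^b\Delta_1,
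\end{equation}
then every policy $\pi$ that sends $b$ invitations satisfies
\begin{equation*}
f_{avg}(\pi^g_b)\geq\big(1-e^{-1/\delta}\big)f_{avg}(\pi).
\end{equation*}
Hypothesis \eqref{eq:hyp} can fail. For example, on $b+1$ disjoint edges with all probabilities equal to $1$, we have $\Delta_{b+1}=\Delta_1=R_0+R_1$. We do not assume it.

\subsection{Non-Submodularity}

Whatever has been observed, the benefit of a user is comparable to her acceptance probability.

\begin{lem}\label{lem:gain}
For every partial realization $\psi$ and every user $u\notin dx(\psi)$,
\begin{equation*}
(R_0-R_1)\,\theta_u\leq\Delta(u|\psi)\leq P\,\theta_u.
\end{equation*}
\end{lem}
\begin{proof}
The state of $u$ is unobserved, so given $\psi$ she accepts with probability $\theta_u$. If she declines, the revenue does not change. If she accepts, each $r_v$ in \eqref{eq:rv} is replaced by $\max\{r_v,R_{d_\phi(u,v)}\}$. Then $r_v$ grows by at least $0$ and at most $R_{d(u,v)}$, while $r_u$ itself grows from at most $R_1$ to $R_0$. The total gain in this case lies between $R_0-R_1$ and $P$.
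\end{proof}

The main theorem now follows by counting.

\begin{thm}\label{thm:main}
For every instance of RMSB and every policy $\pi$ that sends at most $b$ invitations,
\begin{equation*}
f_{avg}(\pi^g_b)\geq\frac1\delta\,f_{avg}(\pi)\geq\big(1-e^{-1/\delta}\big)f_{avg}(\pi).
\end{equation*}
\end{thm}
\begin{proof}
Let $\Theta=\theta_1+\dots+\theta_b$. In every run, $\pi$ invites at most $b$ distinct users, whose acceptance probabilities sum to at most $\Theta$. By \eqref{eq:sum} and Lemma \ref{lem:gain},
\begin{equation}\label{eq:upper}
f_{avg}(\pi)\leq P\,\Theta.
\end{equation}
Before its $t$-th step, the greedy policy has invited only $t-1$ users, so some $u\in\{1,\dots,t\}$ is still available. Since $\theta_u\geq\theta_t$, the greedy choice $u_t$ satisfies
\begin{equation}\label{eq:step}
\Delta(u_t|\psi_{t-1})\geq\Delta(u|\psi_{t-1})\geq(R_0-R_1)\,\theta_t.
\end{equation}
Summing over $t=1,\dots,b$ in \eqref{eq:sum} gives
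\begin{equation*}
f_{avg}(\pi^g_b)\geq(R_0-R_1)\,\Theta=\frac{P\,\Theta}{\delta}\geq\frac1\delta\,f_{avg}(\pi).
\end{equation*}
The second inequality of the theorem follows from $x\geq1-e^{-x}$.
\end{proof}

Bernoulli's inequality gives $1/\delta\geq1-(1-1/(b\delta))^b$. Theorem \ref{thm:main} therefore also contains the finite-budget bound in Inequality (21) of \cite{guo2020}.

\begin{rem}\label{rem:compare}
The earlier route through \cite{smith2017,yong,guo2020} also needs Lemma \ref{lem:gain} and the decomposition \eqref{eq:sum}. It then takes four more steps:
\begin{enumerate}
\item It deduces $\Delta(u|\psi')\leq\delta\,\Delta(u|\psi)$ whenever $\psi'$ extends $\psi$.
\item It shows that running $\pi$ afresh after $l$ greedy steps earns at least $f_{avg}(\pi)$ in total.
\item It analyzes this concatenated policy to obtain $f_{avg}(\pi)-f_{avg}(\pi^g_l)\leq b\delta\,\Delta_{l+1}$.
\item It solves this recurrence.
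\end{enumerate}
Inequalities \eqref{eq:upper} and \eqref{eq:step} replace all four. The first step is where information is lost: it keeps the fact that a benefit cannot grow much and discards the fact that it cannot shrink much. A bound on growth alone does not give the ratio $1/\delta$, because adaptive submodular objectives have growth factor at most $1$ and greedy need not be optimal for them. Our proof thus concerns the theorem of \cite{guo2020}, with its explicit $\delta$, and does not replace the general theorems of \cite{smith2017,yong}.
\end{rem}

\subsection{Further Estimation}

The count in \eqref{eq:step} can be made inside each community.

\begin{thm}\label{thm:comm}
For every instance of RMCB and every feasible policy $\pi$, we have $f_{avg}(\pi^c)\geq f_{avg}(\pi)/\delta$.
\end{thm}
\begin{proof}
Let $\theta_{i,j}$ be the $j$-th largest acceptance probability in $C_i$, and let $\Theta^c=\sum_{i=1}^q\sum_{j=1}^{b_i}\theta_{i,j}$. The acceptance probabilities of any feasible set sum to at most $\Theta^c$. So \eqref{eq:sum} and Lemma \ref{lem:gain} give $f_{avg}(\pi)\leq P\,\Theta^c$.

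The policy $\pi^c$ invites exactly $b_i$ users of $C_i$. When it sends its $j$-th invitation into $C_i$, one of the first $j$ users of $C_i$ is uninvited and is allowed by the budget. By Lemma \ref{lem:gain} and the greedy rule, this invitation has marginal benefit at least $(R_0-R_1)\theta_{i,j}$. Summing in \eqref{eq:sum} gives $f_{avg}(\pi^c)\geq(R_0-R_1)\Theta^c=P\,\Theta^c/\delta$.
\end{proof}

\begin{rem}
The improvement from $1-e^{-1/\delta}$ to $1/\delta$ is at most $1/(2\delta^2)$, which is small for the values $106\leq\delta\leq1060$ reported in \cite{guo2020}. The proof also shows a limitation of guarantees of this kind. The baseline MaxProb of \cite{guo2020} invites users $1,\dots,b$ and ignores the network. Its initiators alone yield $R_0\Theta$ in expectation, so by \eqref{eq:upper} it has ratio at least $R_0/P\geq1/\delta$. These guarantees therefore do not explain the advantage of greedy over MaxProb seen in the experiments of \cite{guo2020}.
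\end{rem}

\section{Conclusion}

For RMSB, no policy earns more than $P\Theta$ in expectation, and the adaptive greedy policy earns at least $(R_0-R_1)\Theta$. This proves the main theorem of Guo and Wu with the ratio $1/\delta$ and without their extra hypothesis, and the same count handles RMCB. Our lower bound credits the greedy policy only with the gain at the initiators themselves. A substantially better ratio will have to account for the revenue from their followers as well.

\end{document}
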